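# The Regret–Inference Frontier of Low-Rank Tensor Bandits Is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that runs a low-rank tensor bandit usually decides only afterwards which rewards and comparisons to report. Existing inference for these bandits covers one target fixed in advance. We determine, up to logarithmic factors, how accurately all rewards can be reported under a regret budget. Consider an incoherent order-$d$ tensor with side $p$, fixed rank and normalized signal strength $\lambda$. With horizon $T$ and a feasible regret budget $R$, the optimal confidence width $w$ at an action with gap $\Delta$ satisfies

$$w^2\approx\max_{1\le k\le d}\ \frac{p^k}{\min\{T,R/\Delta\}+\bar\lambda^{2k-2}R^k},\qquad \bar\lambda=\max\{\lambda,\sqrt{p/R}\}.$$

At near-optimal actions, the usual $R^{-1/2}$ law is thus replaced by a staircase of plateaus and descents of order $R^{-k/2}$. We propose Certified Rotated Elimination (CORE), a polynomial-time procedure that attains these widths at all actions at once. Its coverage holds in finite samples, and it does not need to know $\lambda$. Its main device is a computable bound on the rotation bias of each action. Matching lower bounds give the price of not prespecifying the target, which ranges from $p$ to $p^d$, and the smallest feasible budget at every horizon.

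## 1 Introduction

An advertiser who picks a user segment, an offer and a channel is picking one entry of a reward tensor. When a few latent factors drive the rewards, this tensor has low Tucker rank (Kolda & Bader, 2009). It then has $O(p)$ parameters, although there are $p^d$ actions.

Low-rank bandit algorithms exploit this structure by estimating the factor spaces and passing to a linear bandit in rotated coordinates (Jun et al., 2019). Tensor elimination discards the coordinates orthogonal to all estimated factor spaces and has regret $\widetilde O(p^{d/2}+p^{(d-1)/2}\sqrt T)$ (Zhou et al., 2024). For well-conditioned matrices, Jedra et al. (2024) obtain $\widetilde O(p^{3/4}\sqrt T)$ by treating the discarded part as misspecification. Such reductions face a general obstacle. In a linear model of dimension $D$, uniformly small misspecification can be amplified by $\sqrt D$ at the worst action (Lattimore et al., 2020).

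Confidence intervals make a further demand on exploration. Simchi-Levi & Wang (2023) show that the estimation error in a two-armed experiment scales as the inverse square root of regret. Ma, Cai & Wei (2026) prove the corresponding law for interval length in multi-armed and linear bandits, and find a different power for Hölder classes. Entrywise inference for low-rank tensors is understood under nonadaptive sampling (Ma & Xia, 2024). The closest work, and our starting point, is RITE (Anonymous, 2027). It adds forced draws of one prespecified target to tensor elimination and obtains an asymptotic interval of length about $T^{-1/4}$. Its authors restrict attention to one target because keeping information on every action appears too costly.

This paper computes that cost, which turns out to be governed by the curvature of the low-rank model. Errors in $k$ estimated factors multiply to form a $k$-way interaction. The learner can shrink this interaction by paying regret to improve the factors. Alternatively, it can estimate the interaction's roughly $p^k$ coordinates from near-optimal actions. Each order $k$ gives one step of the frontier.

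To attain the frontier, we use a hierarchy of rotations running from a first-order model to the rotation of tensor elimination. We avoid the $\sqrt D$ amplification at every order as follows. Least-squares bias is small on average over any set of actions, and fresh samples of a few fibers bound this bias action by action. Half of the actions can therefore be certified, and the rest are refitted.

We prove a simultaneous upper bound (Theorem 1) and a matching lower bound (Theorem 2). We then compare one run, at every tensor and for every target, with the best experiment dedicated to that tensor and target (Theorem 3). Finally, we identify the feasible budgets (Theorem 4).

## 2 Tensor Bandit Model and Notation

### 2.1 Notation and Tensor Algebra

Let $d,p\ge2$, $\mathcal I=[p]^d$ and $P=p^d$. We write $\mathrm{Mat}_j$ for the mode-$j$ unfolding, $\times_j$ for the mode-$j$ product and $\circ$ for the outer product. The largest absolute entry is $\|\cdot\|_\infty$, the largest Euclidean row norm is $\|\cdot\|_{2,\infty}$, and the operator norm is $\|\cdot\|$. By Cauchy–Schwarz, for every mode $j$,

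$$\|\mathcal G\times_1W_1\cdots\times_dW_d\|_\infty\le\|W_j\mathrm{Mat}_j(\mathcal G)\|_{2,\infty}\prod_{l\ne j}\|W_l\|_{2,\infty}.\tag{1}$$

Fix ranks $\mathbf r=(r_1,\dots,r_d)$ and an incoherence bound $\mu\ge\max_jr_j$. The class $\mathcal C$ consists of the tensors $\mathcal T\in[-1,1]^{\mathcal I}$ such that, for each $j$, the column space of $\mathrm{Mat}_j(\mathcal T)$ has an orthonormal basis $U_j$ with at most $r_j$ columns and $\|U_j\|_{2,\infty}^2\le\mu/p$. Define

$$\lambda(\mathcal T)=p^{-d/2}\min_j\sigma_{r_j}\{\mathrm{Mat}_j(\mathcal T)\},\qquad \mathcal C_\lambda=\{\mathcal T\in\mathcal C:\lambda(\mathcal T)\ge\lambda\}.$$

The signal strength $\lambda(\mathcal T)$ may be zero. It is of constant order for well-conditioned tensors whose entries are of constant size.

For a failure probability $\delta\in(0,1/2]$, the notation $a\lesssim b$ means $a\le C\log^C(pT/\delta)\,b$, where $C$ depends only on $d$ and $\mu$.

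### 2.2 Bandit Model and Inferential Targets

In round $t\le T$, the learner chooses $I_t\in\mathcal I$ and observes $Y_t=\mathcal T^\star_{I_t}+\xi_t$. The gap of action $i$ is $\Delta_i=\max_{i'}\mathcal T^\star_{i'}-\mathcal T^\star_i$, and the regret is $\mathrm{Reg}_T=\sum_t\Delta_{I_t}$.

A *procedure* consists of a policy and an interval $\mathrm{CI}_i$ for every entry. No target is announced beforehand. Simultaneous intervals for entries give intervals for all reward differences by subtraction.

The regret budget $R$ satisfies $p\le R\le T$. Put

$$\epsilon=\sqrt{p/R},\qquad \rho=\min\{1,\epsilon/\lambda\},\qquad N(\Delta)=\min\{T,R/\Delta\},$$

where division by zero gives $+\infty$. The budget allows at most $N(\Delta)$ pulls at gap $\Delta$. Our rate function is

$$w(N)=\max_{1\le k\le d}\min\left\{\sqrt{p^k/N},\ \epsilon\rho^{k-1}\right\}.\tag{2}$$

Its square is within a factor of two of the expression in the abstract. It is nonincreasing in $N$, $R$ and $\lambda$. Both $Nw(N)^2$ and $Nw(N)$ are nondecreasing in $N$.

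## 3 Certified Rotated Elimination

CORE takes $T,R,\mathbf r,\mu,\delta$ as inputs. It uses logarithmic counts $s$ and $m$, a replication number $n$ of order $R/p$ up to logarithms, and a known noise radius $\zeta\lesssim\epsilon$. Section S.1 gives their values.

### 3.1 Fiber Probes and Rotations of Order $k$

In each mode, draw $s$ independent uniform indices, called anchors. Let $\mathcal K\in\mathbb R^{s\times\cdots\times s}$ be the subtensor of $\mathcal T^\star$ on the anchors, and let $M_j=\mathrm{Mat}_j(\mathcal K)$. Let $F_j\in\mathbb R^{p\times s^{d-1}}$ collect the mode-$j$ fibers whose other indices are anchors. This cross-shaped design follows Zhang (2019).

A *probe* treats $j=1,\dots,d$ in turn. It pulls every entry of $F_j$ a total of $n$ times, averages the rewards, and adds an independent $N(0,16/n)$ variable to each average. The warm-up consists of one probe, giving $\widehat F_1,\dots,\widehat F_d$, and $n$ pulls of every entry of $\mathcal K$, giving the average $\widehat{\mathcal K}$. Put $\widehat M_j=\mathrm{Mat}_j(\widehat{\mathcal K})$.

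The *order-zero estimate* is $\widehat{\mathcal T}^{(0)}=\widehat{\mathcal K}\times_1\widehat Q_1\cdots\times_d\widehat Q_d$. Here row $i$ of $\widehat Q_j$ minimizes $\|\widehat F_j[i,:]-x\widehat M_j\|_2$ over row vectors with $\|x\|_2\le1$.

Let $\widehat\lambda=\min_j\sigma_{r_j}(\widehat M_j)$. Call the warm-up *resolved* if $\widehat\lambda\ge2\zeta$. In that case, let $Z_j$ be the pseudoinverse of a best rank-$r_j$ approximation of $\widehat M_j$, and set

$$\widehat X_j=\widehat F_jZ_j\in\mathbb R^{p\times s},\qquad \widehat\rho=\zeta/\widehat\lambda\le1/2.$$

For $1\le k<d$, the *rotation of order $k$* is the space

$$\mathbb V_k=\mathrm{span}\big\{\mathcal Y\times_{j\notin J}\widehat X_j:\ J\subset[d],\ |J|=k\big\},$$

where $\mathcal Y$ is any tensor with side $p$ in the modes of $J$ and side $s$ in the others. Its dimension is at most $D_k=\binom dkp^ks^{d-k}$. The space $\mathbb V_{d-1}$ is the main block of tensor elimination. We also set $\mathbb V_d=\mathbb R^{\mathcal I}$, whether or not the warm-up is resolved.

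For a core $\mathcal G$ and matrices $W=(W_1,\dots,W_d)$, define

$$\mathrm{Tail}_k(\mathcal G;W)=\sum_{|J|>k}\mathcal G\times_{j\in J}(W_j-\widehat X_j)\times_{j\notin J}\widehat X_j.\tag{3}$$

Expanding $W_j=\widehat X_j+(W_j-\widehat X_j)$ in every mode shows that

$$\mathcal G\times_1W_1\cdots\times_dW_d-\mathrm{Tail}_k(\mathcal G;W)\in\mathbb V_k.\tag{4}$$

### 3.2 Bias Certificates and Peeling

Let $\mathbb G$ consist of $\widehat{\mathcal K}$ and the $s^d$ one-hot cores, each one-hot core being multiplied by $3\cdot2^d\zeta$. Given a set $S$, a sample size $N$ and an order $k\ge1$, the routine $\mathrm{Peel}(S,N,k)$ repeats the following round until $S$ is empty.

1. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the restriction of $\mathbb V_k$ to $S$.
2. Draw $m$ groups of $N$ uniform actions from $S$. For each group and each $i\in S$, compute $\frac{|S|}{N}\sum_t\Pi_{i,I_t}Y_t$. Let $\widehat\theta_i$ be the median over groups, and put $v_i=4\sqrt{|S|\Pi_{ii}/N}$.
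3. If $k=d$, set $b_i=0$. Otherwise take $m$ fresh probes $\widetilde F^{(1)},\dots,\widetilde F^{(m)}$, put $\widetilde X_j^{(g)}=\widetilde F_j^{(g)}Z_j$, and compute the certificate
$$b_i=\sum_{\mathcal G\in\mathbb G}\ \max_{g\le m}\Big|\big[(I-\Pi)\,\mathrm{Tail}_k(\mathcal G;\widetilde X^{(g)})|_S\big]_i\Big|.\tag{5}$$
4. Output $\widehat\theta_i$ for the $\lceil|S|/2\rceil$ actions with the smallest $v_i+b_i$, and delete them from $S$.

Step 2 is a robust inverse-propensity estimator, as in Camilleri et al. (2021). Bounding a quantity by the extremes of replicated estimates is the idea behind HulC (Kuchibhotla et al., 2024). Certifying a constant fraction and recursing is familiar from active learning (Kane et al., 2017). What makes these tools apply here is that the rotation bias is affine in each fiber matrix separately.

### 3.3 Budgeted Elimination

Define the radii $\eta_0=(4d+1)\zeta$, $\eta_d(N)=8\sqrt{P/N}$ and

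$$\eta_k(N)=8\sqrt{D_k/N}+12\cdot8^ds^d\sqrt m\,\zeta\widehat\rho^{\,k},\qquad1\le k<d.\tag{6}$$

Let $\eta(N)$ be the smallest available radius. All orders are available after a resolved warm-up. Otherwise only orders $0$ and $d$ are.

Start with $S_0=\mathcal I$. In phase $\ell=0,\dots,\ell_\star$, choose an order $k$ attaining $\eta(2^\ell)$. Obtain estimates $\widehat\theta_i$ on $S_\ell$ from $\mathrm{Peel}(S_\ell,2^\ell,k)$, or from $\widehat{\mathcal T}^{(0)}$ if $k=0$. Then keep

$$S_{\ell+1}=\Big\{i\in S_\ell:\ \max_{i'\in S_\ell}\widehat\theta_{i'}-\widehat\theta_i\le2\eta(2^\ell)+R/2^\ell\Big\}.\tag{7}$$

The last term keeps a suboptimal action for as long as the budget can pay for it. After the final phase, CORE plays any surviving action until round $T$. For each action it reports $\mathrm{CI}_i=[\widehat\theta_i\pm\eta(2^\ell)]$ from the last phase in which the action took part.

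## 4 Theoretical Analysis

### 4.1 Simultaneous Inference

**Assumption 1 (Rewards).** *The tensor $\mathcal T^\star$ lies in $\mathcal C$. Given the past, including the learner's randomization and the current action, $\xi_t$ is mean-zero and $1$-sub-Gaussian.*

**Theorem 1 (Simultaneous Intervals under a Regret Budget).** *Under Assumption 1, let $p\le R\le T$ and evaluate $w$ at $\lambda=\lambda(\mathcal T^\star)$. With probability at least $1-\delta$, CORE satisfies*

$$\mathcal T_i^\star\in\mathrm{CI}_i\quad\text{and}\quad|\mathrm{CI}_i|\lesssim w\big(N(\Delta_i)\big)\qquad\text{for every }i\in\mathcal I,$$

*together with $\mathrm{Reg}_T\lesssim R+Tw(T)$.*

CORE uses only singular value decompositions, projections and norm-constrained least squares. For fixed $d$ and $\mu$, its running time is polynomial.

Call the budget *feasible* if $R\ge Tw(T)$. The regret is then $\lesssim R$. Theorem 4 shows that feasibility is necessary, up to a constant, for any policy to keep the budget throughout $\mathcal C_\lambda$.

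For comparison, take constant $\lambda$, $T\ge p^2$ and $R=p\sqrt T$. CORE then covers every entry and every difference with width $\lesssim T^{-1/4}$. For $d\ge3$, its regret bound is, up to logarithms, no larger than the one under which RITE covers a single target.

**Assumption 2 (Setting of the Lower Bounds).** *The noise is standard Gaussian and $r_1=\dots=r_d=r\ge2$. Moreover $\mu\ge32r$, $p\ge5r$ and $0\le\lambda\le(16r)^{-d/2}/4$.*

**Theorem 2 (Matching Lower Bound).** *Under Assumption 2, there is $c=c(d,r)>0$ with the following property. For all $p\le R\le T$ and $0\le\Delta\le1/4$, there is $\mathcal T^0\in\mathcal C_\lambda$ such that, if a procedure*

- *covers each entry with probability at least $0.9$ at every tensor in $\mathcal C_\lambda$, and*
- *has expected regret at most $R$ at $\mathcal T^0$,*

*then at least $\frac34(p/2r)^d$ actions $i$ with gap $\Delta$ satisfy*

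$$\mathbb P_{\mathcal T^0}\big\{|\mathrm{CI}_i|\ge c\,w(N(\Delta))\big\}\ge0.7.$$

This bound assumes only entry-by-entry coverage and allows the procedure to know $\lambda$ and $\Delta$. Simultaneous coverage and adaptation to both parameters therefore cost only logarithmic factors.

To see the staircase, take $d=3$, $T\ge p^7$ and $\lambda=p^{-9/8}T^{-1/8}$. The smallest feasible budget is $(T/\lambda^4)^{1/3}$, and the width at optimal actions is as follows.

| Budget $R$ | Width $w(T)$ |
|---|---|
| $(T/\lambda^4)^{1/3}$ to $(pT/\lambda^4)^{1/3}$ | $\lambda^{-2}(p/R)^{3/2}$ |
| $(pT/\lambda^4)^{1/3}$ to $\sqrt T/\lambda$ | $p/\sqrt T$ |
| $\sqrt T/\lambda$ to $\sqrt{pT}/\lambda$ | $p/(\lambda R)$ |
| $\sqrt{pT}/\lambda$ to $T$ | $\sqrt{p/T}$ |

In the second range, extra regret buys no precision at these actions. In the first and third ranges, it buys precision faster than $R^{-1/2}$.

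### 4.2 Targets Chosen after the Experiment

Let $\theta:\mathcal C\to\mathbb R$ be any functional, linear or not. Let $\mathrm{CI}(\theta)$ be the smallest interval that contains $\theta(\mathcal T)$ for every $\mathcal T\in\mathcal C$ whose entries lie in CORE's intervals. We do not claim that this interval can be computed efficiently.

We compare it with a dedicated experiment under standard Gaussian noise. Let $\mathrm{Or}(\theta,\mathcal T^\star;R',T')$ be the infimum of all $x$ for which some policy with $\lfloor T'\rfloor$ rounds and some interval meet three requirements:

- the interval covers $\theta(\mathcal T)$ with probability at least $0.9$ for every $\mathcal T\in\mathcal C$;
- the expected regret at $\mathcal T^\star$ is at most $R'$;
- the length at $\mathcal T^\star$ is at most $x$ with probability at least $1/2$.

This oracle may be designed for both $\theta$ and $\mathcal T^\star$. Define

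$$\Psi=Tw(T)^2=\max_{1\le k\le d}\min\{p^k,\ T\epsilon^2\rho^{2k-2}\}\in[p,p^d].$$

**Theorem 3 (The Price of Not Prespecifying).**

*(a) Evaluate $\Psi$ at $\lambda(\mathcal T^\star)$. There is a deterministic $\Psi'\lesssim\Psi$ such that, on the event of Theorem 1, every functional satisfies*

$$\theta(\mathcal T^\star)\in\mathrm{CI}(\theta),\qquad|\mathrm{CI}(\theta)|\le2\,\mathrm{Or}(\theta,\mathcal T^\star;R/\Psi',T/\Psi').$$

*(b) Take $\mathcal T^0$ and any procedure as in Theorem 2 with $\Delta=0$. Suppose that at $\mathcal T^0$ each entry's interval obeys the length bound in (a) with probability at least $1/2$, with some $\Psi''$ in place of $\Psi'$. Then $\Psi''\ge c^2\Psi/128$.*

One run thus matches all dedicated experiments whose budgets are smaller by a factor of about $\Psi$. Once $R\ge\sqrt{pT}/\lambda$, this factor is $p$, the order of the parameter count. At weak signal it can reach the number of actions.

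### 4.3 Regret Analysis

The function $R\mapsto R-Tw(T)$ is continuous and strictly increasing. Solving term by term in (2) shows that its zero is

$$R_{\min}=\max_{1\le k\le d}\min\left\{\sqrt{p^kT},\ \ p^{1/3}T^{2/3},\ \ \big(p^kT^2\lambda^{2-2k}\big)^{1/(k+2)}\right\}.\tag{8}$$

For $T\ge p$, this lies in $[\sqrt{pT},T]$. A budget is feasible exactly when $R\ge R_{\min}$.

**Theorem 4 (Feasible Budgets).** *Under Assumption 2, for every $T\ge p$ and with $\delta=1/T$,*

$$\frac c4R_{\min}\le\inf_{\text{policies}}\ \sup_{\mathcal T\in\mathcal C_\lambda}\mathbb E_{\mathcal T}\,\mathrm{Reg}_T\lesssim R_{\min}.$$

For constant $\lambda$, (8) has order $\sqrt{pT}$. For each $2\le k\le d$ and $T\ge p^{3k-2}$, it equals $\sqrt{p^kT}$ when $\lambda^{2k-2}=T/(p^kT)^{k/2}$. The rate $p^{(d-1)/2}\sqrt T$ of tensor elimination is therefore the minimax rate at one step of the staircase.

We have not optimized the logarithmic powers or the dependence on $d$ and $\mu$, and we report no experiments.

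# Supplementary Material

Section S.1 fixes the tuning constants. Sections S.2–S.5 prove the theorems in order. Section S.6 states the two standard results that we quote.

## S.1 Tuning Constants and High-Probability Events

Set

$$s=\lceil8\mu\log(4d\mu/\delta)\rceil,\qquad L=\lceil\log_2(2PT)\rceil,\qquad m=\lceil5^d\log(8L^2Ps^d/\delta)\rceil,$$

$$\Lambda=3dmL^2s^d,\qquad n=\left\lfloor\frac{\min\{R,T/(2\Lambda)\}}p\right\rfloor,\qquad\zeta=s^{d/2}\sqrt{\frac{34\log(8\Lambda p/\delta)}n}.$$

If $n=0$, then $T<2\Lambda p$. In this case CORE plays arbitrarily and reports $[-1,1]$ for every entry. Theorem 1 holds because $w(N(\Delta_i))\ge\sqrt{p/T}\gtrsim1$ and $\mathrm{Reg}_T\le2T\lesssim R$.

Assume from now on that $n\ge1$. Since $R\le T$, we have $n\gtrsim R/p$ and $\zeta\lesssim\epsilon$. Let $\ell_\star$ be the largest integer with $4mL2^{\ell_\star}\le T$. It is nonnegative, and $2^{\ell_\star}\gtrsim T$.

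There are at most $L$ phases, each with at most $L$ peeling rounds. Uniform draws therefore number at most $mL2^{\ell_\star+1}\le T/2$. The warm-up and the probes form at most $\Lambda p$ averages and use at most $\Lambda pn\le T/2$ pulls. Thus CORE fits within the horizon.

Two events are used throughout.

- **Anchor event.** For each $j$, the matrix $U_j^{\rm a}$ of anchor rows of $U_j$ satisfies $\sigma_{\min}(U_j^{\rm a})^2\ge s/(2p)$. By Lemma S.5, this fails with probability at most $d\mu e^{-s/(8\mu)}\le\delta/4$.
- **Noise event.** We have $\|\widehat{\mathcal K}-\mathcal K\|_F\le\zeta$, and every probe, including the first, estimates every $F_j$ within $\zeta$ in $\|\cdot\|_{2,\infty}$. Each average has conditionally sub-Gaussian error with variance proxy $17/n$. A union bound shows that the event fails with probability at most $\delta/4$.

## S.2 Proof of Simultaneous Inference

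Steps 0 and 1 are deterministic on these two events. Step 2 proves that the certificates are valid. Step 3 analyzes peeling, and Step 4 analyzes elimination.

### S.2.0 Step 0: The Order-Zero Estimate

Put $Q_j=U_j(U_j^{\rm a})^\dagger$, or $Q_j=0$ if $\mathcal T^\star=0$. Then $Q_jU_j^{\rm a}=U_j$, so

$$\mathcal T^\star=\mathcal K\times_1Q_1\cdots\times_dQ_d,\qquad F_j=Q_jM_j,\qquad\|Q_j\|_{2,\infty}^2\le2\mu/s\le1.\tag{9}$$

The tensor $\mathcal K$ is the Tucker core of $\mathcal T^\star$ multiplied by $U_j^{\rm a}$ in each mode. Hence $\mathrm{rank}(M_j)\le r_j$ and

$$\sigma_{r_j}(M_j)\ge(s/2p)^{d/2}\,\lambda p^{d/2}\ge\lambda.\tag{10}$$

**Lemma S.1.** $\|\widehat{\mathcal T}^{(0)}-\mathcal T^\star\|_\infty\le\eta_0$.

*Proof.* Each row of $Q_j$ is feasible for the problem defining $\widehat Q_j$ and has residual at most $2\zeta$. So $\|\widehat F_j-\widehat Q_j\widehat M_j\|_{2,\infty}\le2\zeta$. The triangle inequality then gives $\|(\widehat Q_j-Q_j)M_j\|_{2,\infty}\le4\zeta$.

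In $\widehat{\mathcal T}^{(0)}$, first replace $\widehat{\mathcal K}$ by $\mathcal K$. This changes each entry by at most $\zeta$. Then replace $\widehat Q_j$ by $Q_j$, one mode at a time. By (1), each replacement costs at most $4\zeta$. ∎

### S.2.1 Step 1: An Exact Representation by Fibers

Suppose the warm-up is resolved, and put $X_j=F_jZ_j$. This matrix is unknown, but it is a known linear function of the fibers.

**Lemma S.2.**

*(a) There is a core $\mathcal G^\circ=\sum_{\mathcal G\in\mathbb G}\gamma_{\mathcal G}\mathcal G$, with all $|\gamma_{\mathcal G}|\le1$, such that $\mathcal T^\star=\mathcal G^\circ\times_1X_1\cdots\times_dX_d$.*

*(b) For every probe, every $\mathcal G\in\mathbb G$ and $1\le k<d$,*

$$\|\mathrm{Tail}_k(\mathcal G;\widetilde X)\|_\infty\le3\cdot8^d\zeta\widehat\rho^{\,k}.$$

*Proof.* Fix a mode and drop its index. Let $E=\widehat M-M$. Write $Z=\mathsf V\Sigma^{-1}\mathsf U^\top$, using the leading $r$ singular triples of $\widehat M$. Then $\|Z\|\le1/\widehat\lambda$, and $\widehat MZ$ and $Z\widehat M$ are orthogonal projections. Since $\|E\|_F\le\zeta$,

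$$\|EZ\|\le\tfrac12,\qquad\|MZ\|\le\tfrac32,\qquad\|ZM\|\le\tfrac32.$$

(a) Let $\Gamma=(I-EZ)^{-1}$, so that $\|\Gamma\|\le2$. The matrix $\mathsf U^\top M\mathsf V=\Sigma-\mathsf U^\top E\mathsf V$ is invertible, and the Neumann series gives

$$Z\Gamma=\mathsf V(\mathsf U^\top M\mathsf V)^{-1}\mathsf U^\top.$$

Factor $M=M'M''$ with inner dimension $r$. Both $\mathsf U^\top M'$ and $M''\mathsf V$ are then invertible, and substitution gives $MZ\Gamma M=M$. Thus multiplication by $M_jZ_j\Gamma_j$ in mode $j$ leaves $\mathcal K$ unchanged.

Set $\mathcal G^\circ=\mathcal K\times_1\Gamma_1\cdots\times_d\Gamma_d$. Since $X_j\Gamma_j=Q_jM_jZ_j\Gamma_j$, equation (9) gives the representation.

Next, $\|(\Gamma-I)M\|_F=\|\Gamma EZM\|_F\le3\zeta$. Telescoping over the modes yields

$$\|\mathcal G^\circ-\widehat{\mathcal K}\|_F\le\zeta+3\zeta\sum_{j=1}^d2^{j-1}\le3\cdot2^d\zeta.$$

Expanding $\mathcal G^\circ-\widehat{\mathcal K}$ in one-hot cores gives the required coefficients.

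(b) By (9), $\|X_j\|_{2,\infty}\le3/2$, and so $\|\widehat X_j\|_{2,\infty}\le2$. Because $\widetilde X_j-\widehat X_j=(\widetilde F_j-\widehat F_j)Z_j$,

$$\|\widetilde X_j-\widehat X_j\|_{2,\infty}\le2\widehat\rho,\qquad\|(\widetilde X_j-\widehat X_j)\widehat M_j\|_{2,\infty}\le2\zeta.$$

For $\mathcal G=\widehat{\mathcal K}$, apply (1) with some $j\in J$. The term $J$ of (3) has entries at most

$$2\zeta(2\widehat\rho)^{|J|-1}2^{d-|J|}\le2^d\zeta\widehat\rho^{\,k}.$$

For a scaled one-hot core, the same term has entries at most $3\cdot4^d\zeta\widehat\rho^{\,|J|}$. There are at most $2^d$ terms. ∎

### S.2.2 Step 2: Validity of the Certificates

**Lemma S.3.** *Let $\phi(W_1,\dots,W_d)$ be a real function that is affine in each matrix argument separately and is determined before a probe begins. Conditionally on the past,*

$$\mathbb P\big\{|\phi(\widetilde F_1,\dots,\widetilde F_d)|\ge|\phi(F_1,\dots,F_d)|\big\}\ge5^{-d}.$$

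*Proof.* Changing the sign of $\phi$ if necessary, assume $\phi(F)\ge0$. Let

$$\phi_j=\phi(\widetilde F_1,\dots,\widetilde F_j,F_{j+1},\dots,F_d).$$

Then $\phi_j-\phi_{j-1}=\langle H_j,\widetilde F_j-F_j\rangle$, where $H_j$ is determined before mode $j$ is sampled. Write $\widetilde F_j-F_j=\Xi+\Xi'$, where $\Xi$ is the averaged reward noise and $\Xi'$ is the added Gaussian noise. Put $\tau=\|H_j\|_F/\sqrt n$. If $\tau=0$, the increment is zero, so assume $\tau>0$.

The reward noises are martingale differences with conditional variance at most one. Hence $\langle H_j,\Xi\rangle$ has conditional second moment at most $\tau^2$. By Chebyshev's inequality, it is at least $-2\tau$ with probability at least $3/4$.

Independently, $\langle H_j,\Xi'\rangle\sim N(0,16\tau^2)$ is at least $2\tau$ with probability greater than $0.3$. So $\phi_j\ge\phi_{j-1}$ with conditional probability at least $1/5$. All $d$ increments are nonnegative with probability at least $5^{-d}$, and then $\phi_d\ge\phi_0\ge0$. ∎

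Fix a peeling round with $k<d$, an action $i\in S$ and a core $\mathcal G\in\mathbb G$. The function

$$\phi(W)=\big[(I-\Pi)\,\mathrm{Tail}_k(\mathcal G;W_1Z_1,\dots,W_dZ_d)|_S\big]_i$$

is affine in each argument by (3). It is determined before the probes of this round. By Lemma S.3, all $m$ probes give $|\phi(\widetilde F)|<|\phi(F)|$ with probability at most $e^{-m/5^d}$. There are at most $2L^2Ps^d$ triples of round, action and core. So, outside an event of probability $\delta/4$, this happens for none of them.

By (4) and Lemma S.2(a),

$$(I-\Pi)\mathcal T^\star|_S=\sum_{\mathcal G\in\mathbb G}\gamma_{\mathcal G}\,(I-\Pi)\,\mathrm{Tail}_k(\mathcal G;X)|_S.$$

Comparing with (5), in every round and for every $i\in S$,

$$\big|\mathcal T_i^\star-(\Pi\mathcal T^\star|_S)_i\big|\le b_i.\tag{11}$$

This also holds for $k=d$, where $\Pi=I$.

### S.2.3 Step 3: Accuracy of Peeling

Each variable $|S|\Pi_{i,I_t}Y_t$ has conditional mean $(\Pi\mathcal T^\star|_S)_i$. Its conditional second moment is at most

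$$2|S|\sum_{i'\in S}\Pi_{ii'}^2=2|S|\Pi_{ii}.$$

A group average therefore misses its mean by more than $v_i$ with conditional probability at most $1/8$. The median misses only if at least half of the groups do, which has probability at most $2^m8^{-m/2}=2^{-m/2}$. The union over rounds and actions has probability at most $L^2P2^{-m/2}\le\delta/4$.

The four failure probabilities add to at most $\delta$. We work outside these failures from now on. By (11), every round satisfies $|\widehat\theta_i-\mathcal T_i^\star|\le v_i+b_i$.

**Lemma S.4.** *Every estimate output by $\mathrm{Peel}(S,N,k)$ has error at most $\eta_k(N)$. Moreover $\eta(N)\lesssim w(N)$.*

*Proof.* Consider one round. By Jensen's inequality, the average of $v_i$ over $S$ is at most $4\sqrt{\mathrm{tr}(\Pi)/N}\le4\sqrt{D_k/N}$, where $D_d=P$.

For $k<d$, fix $\mathcal G$ and let $z^{(g)}=(I-\Pi)\mathrm{Tail}_k(\mathcal G;\widetilde X^{(g)})|_S$. An orthogonal projection does not increase Euclidean norm, so Lemma S.2(b) gives

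$$\frac1{|S|}\sum_{i\in S}\max_g|z_i^{(g)}|\le\Big(\frac1{|S|}\sum_g\|z^{(g)}\|_2^2\Big)^{1/2}\le3\cdot8^d\sqrt m\,\zeta\widehat\rho^{\,k}.$$

Summing over $|\mathbb G|\le2s^d$ cores shows that the average of $v_i+b_i$ is at most $\eta_k(N)/2$. Each of the smallest $\lceil|S|/2\rceil$ values is at most twice the average. This proves the first claim.

For the second claim, put $\alpha_k=\sqrt{p^k/N}$ and $\beta_k=\epsilon\rho^{k-1}$ for $1\le k\le d$. Set $\alpha_0=\beta_{d+1}=0$. Weyl's inequality and (10) give $\widehat\lambda\ge\lambda-\zeta$.

Suppose the warm-up is resolved. Then $\widehat\lambda\ge2\lambda/3$, so $\widehat\rho\lesssim\rho$. Hence $\eta_k\lesssim\alpha_k+\beta_{k+1}$ for $0\le k\le d$. Take the largest $k\in[d]$ with $\alpha_k\le\beta_k$, or $k=0$ if there is none. By (2), both $\alpha_k$ and $\beta_{k+1}$ are at most $w(N)$.

Otherwise $\lambda<3\zeta$, so $\rho\gtrsim1$. Then

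$$\eta(N)\lesssim\min\{\epsilon,\alpha_d\}\lesssim\min\{\beta_d,\alpha_d\}\le w(N).\qquad∎$$

### S.2.4 Step 4: Completion of the Proof

By Lemmas S.1 and S.4, all estimates in phase $\ell$ have error at most $\eta(2^\ell)$. This proves coverage.

By (7), an action in $S_\ell$ with $\Delta_i\le R/2^\ell$ survives the phase. In particular, optimal actions always survive. Comparing any survivor with an optimal action gives

$$\Delta_i\le4\eta(2^\ell)+R/2^\ell\qquad\text{for all }i\in S_{\ell+1}.\tag{12}$$

If action $i$ is eliminated in phase $\ell$, then $2^\ell>R/\Delta_i\ge N(\Delta_i)$. Its half-width is therefore $\lesssim w(N(\Delta_i))$. If it takes part in the final phase, its half-width is

$$\eta(2^{\ell_\star})\lesssim\sqrt{T/2^{\ell_\star}}\;w(T)\lesssim w(N(\Delta_i)).$$

The warm-up, the probes and phase $0$ together incur regret $\lesssim R$. The uniform draws in phase $\ell+1$ number $\lesssim2^\ell$ and lie in $S_{\ell+1}$. The same holds for the rounds after the final phase, with $\ell=\ell_\star$. By (12), each such block has regret

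$$\lesssim2^\ell w(2^\ell)+R\le Tw(T)+R.$$

There are at most $L$ blocks. This proves Theorem 1. ∎

## S.3 Proof of the Lower Bound

### S.3.0 Step 0: The Family of Tensors

Write $N=N(\Delta)$, and let $k$ attain the maximum in $w(N)$. Choose disjoint sets $A,B,C_3,\dots,C_r\subset[p]$, each of size $q=\lfloor p/r\rfloor$. Fix $o\in A$ and put $A'=A\setminus\{o\}$. Since $p\ge5r$, we have $|A'|\ge\max\{4,p/(2r)\}$.

For a constant $c\le1/4$ to be chosen below, set

$$\kappa=\max\{(16r)^{d/2}\lambda,\ \epsilon/4\}\le\tfrac14,\qquad h=c\,w(N),\qquad u=(h/\kappa)^{1/k}.$$

Since $\epsilon/\rho=\max\{\lambda,\epsilon\}$, we have $1/4\le\kappa\rho/\epsilon\le(16r)^{d/2}$. Also $h\le c\epsilon\rho^{k-1}$, so $u^k\le4c\rho^k$. Hence

$$u\le1,\qquad\kappa u\le(4c)^{1/d}(16r)^{d/2}\epsilon,\qquad h^2N\le c^2p^k.\tag{13}$$

Let $x=\mathbf 1_A-2\Delta\mathbf 1_{A'}$. For $a\in(A')^k$, define

$$\mathcal T^a=\tfrac12\,x\circ\mathbf 1_A^{\circ(d-1)}+\kappa\,(\mathbf 1_B+ue_{a_1})\circ\cdots\circ(\mathbf 1_B+ue_{a_k})\circ\mathbf 1_{A\cup B}^{\circ(d-k)}-\tfrac12\sum_{l=3}^r\mathbf 1_{C_l}^{\circ d}.$$

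Let $\mathcal T^0$ be the same tensor with $u=0$.

### S.3.1 Step 1: Membership in $\mathcal C_\lambda$

All entries lie in $[-1/2,3/4]$. Let $\Phi_j\in\mathbb R^{p\times r}$ collect the mode-$j$ vectors of the $r$ outer products. Its rows have squared norm at most $2$.

For $j\le k$, deleting row $a_j$ leaves columns with disjoint supports and squared norms at least $(q-1)/4$. For $j>k$, the first two columns have Gram matrix $q\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. The other columns have squared norm $q$ and are orthogonal to these and to each other. In both cases,

$$\sigma_{\min}(\Phi_j)^2\ge q/8\ge p/(16r).$$

The core is diagonal, with entries at least $\kappa$ in absolute value. So every unfolding has rank $r$, and its $r$th singular value is at least $\kappa(p/16r)^{d/2}\ge\lambda p^{d/2}$. Its column space is that of $\Phi_j$. An orthonormal basis of this space has squared row norms at most $2/\sigma_{\min}(\Phi_j)^2\le32r/p$. Thus $\mathcal T^0$ and all $\mathcal T^a$ belong to $\mathcal C_\lambda$.

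### S.3.2 Step 2: The Information Bound

At $\mathcal T^0$, the actions in $\{o\}\times A^{d-1}$ are optimal, with mean $1/2$. Those in $A'\times A^{d-1}$ have gap $\Delta$. Those outside $A^d$ have gap at least $1/4$. The horizon and the regret constraint allow at most $N$ expected pulls of the second kind and at most $4R$ of the third.

On $A^d$, the difference $\mathcal T^a-\mathcal T^0$ equals $h$ when $(i_1,\dots,i_k)=a$ and is zero otherwise. Outside $A^d$, it vanishes unless $i_j=a_j$ for some $j\le k$. In that case it lies in $[0,\kappa u]$.

Average over uniform $a\in(A')^k$. Lemma S.6, the bounds (13) and the identity $R\epsilon^2=p$ give

$$\operatorname*{avg}_a\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac{h^2N}{2|A'|^k}+\frac{2kR\kappa^2u^2}{|A'|}\le\frac{c^2(2r)^d}2+4rd\,(4c)^{2/d}(16r)^d.$$

Choose $c=c(d,r)$ so that the right side is at most $1/200$. By Markov's inequality, at least three quarters of the indices $a$ have divergence at most $1/50$. Call these indices *hidden*. By Pinsker's inequality, a hidden index satisfies $\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le0.1$.

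### S.3.3 Step 3: Completion of the Proof

Let $a$ be hidden and let $i\in\{a\}\times A^{d-k}$. Under $\mathbb P_0$, the interval $\mathrm{CI}_i$ contains $\mathcal T_i^0$ with probability at least $0.9$. It contains $\mathcal T_i^a=\mathcal T_i^0+h$ with probability at least $0.8$. So its length is at least $h$ with probability at least $0.7$.

There are at least $\frac34|A'|^k|A|^{d-k}\ge\frac34(p/2r)^d$ such actions, and all have gap $\Delta$. This proves Theorem 2. ∎

## S.4 Proof of the Oracle Comparison

(a) Let $\Omega\lesssim1$ be the deterministic factor in the length bound of Theorem 1. On the event of that theorem, $\mathcal T^\star$ is consistent with all the intervals, which gives coverage.

Let $\mathcal T\in\mathcal C$ be any other consistent tensor. Since $Nw(N)^2\le\Psi$ for $N\le T$,

$$(\mathcal T_i-\mathcal T_i^\star)^2\le\frac{\Omega^2\Psi}{N(\Delta_i)}\le\Omega^2\Psi\Big(\frac1T+\frac{\Delta_i}R\Big)\qquad\text{for all }i.\tag{14}$$

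Put $\Psi'=50\Omega^2\Psi$. Fix any $\mathcal T\in\mathcal C$ satisfying (14), and any oracle with budgets $R/\Psi'$ and $T/\Psi'$ and length bound $x$. By Lemma S.6, the laws of the oracle's experiment satisfy

$$\mathrm{KL}(\mathbb P_{\mathcal T^\star},\mathbb P_{\mathcal T})\le\frac{\Omega^2\Psi}2\Big(\frac1{\Psi'}+\frac1{\Psi'}\Big)=\frac1{50}.$$

Under $\mathcal T^\star$, the oracle's interval therefore contains both $\theta(\mathcal T^\star)$ and $\theta(\mathcal T)$ with probability at least $0.7$. Its length is at most $x$ with probability at least $0.5$. These events intersect, so $|\theta(\mathcal T)-\theta(\mathcal T^\star)|\le x$. Taking the infimum over $x$ and the supremum over consistent $\mathcal T$ proves (a).

(b) Since $w\le1$, we have $\Psi\le T$, so we may assume $\Psi''\le T$. Theorem 2 gives an optimal action $i$ of $\mathcal T^0$ with $|\mathrm{CI}_i|\ge c\sqrt{\Psi/T}$ with probability at least $0.7$.

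An oracle can pull this action $\lfloor T/\Psi''\rfloor$ times and report the usual Gaussian interval. It has zero regret at $\mathcal T^0$ and length at most $4\sqrt{2\Psi''/T}$. By hypothesis, $|\mathrm{CI}_i|\le8\sqrt{2\Psi''/T}$ with probability at least $1/2$. The two events intersect, and so $c^2\Psi\le128\Psi''$. ∎

## S.5 Proof of the Regret Bound

Set $R=R_{\min}$, so that $R\in[p,T]$ and $Tw(T)=R$.

For the upper bound, run CORE with $\delta=1/T$. The rate $w$ is nonincreasing in $\lambda$, so Theorem 1 gives regret $\lesssim R$ throughout $\mathcal C_\lambda$. The failure event adds at most $2$ to the expectation.

For the lower bound, use the family of Section S.3 with $\Delta=0$. If a policy has expected regret above $R$ at $\mathcal T^0$, there is nothing to prove. Otherwise Section S.3.2 applies, and at least three indices are hidden.

Let $n_a$ count the pulls in $\{a\}\times A^{d-k}$. The events $\{n_a>T/2\}$ are disjoint, so some hidden $a$ has $\mathbb P_0(n_a>T/2)\le1/3$. It follows that $\mathbb P_a(n_a\le T/2)\ge1/2$.

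Under $\mathcal T^a$, every action outside $\{a\}\times A^{d-k}$ has gap at least $h=cw(T)$. The expected regret at $\mathcal T^a$ is therefore at least $Th/4=cR_{\min}/4$. ∎

## S.6 General Technical Lemmas

**Lemma S.5 (Matrix Chernoff; Tropp, 2012).** *Let $y_1,\dots,y_s\in\mathbb R^r$ be independent, with $\mathbb E\,y_ly_l^\top=I$ and $\|y_l\|_2^2\le\mu$. Then*

$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_ly_ly_l^\top\Big)\le s/2\Big\}\le re^{-s/(8\mu)}.$$

We apply this to the anchor rows of $\sqrt p\,U_j$.

**Lemma S.6 (Divergence Decomposition; Lattimore & Szepesvári, 2020, Lemma 15.1).** *Run one policy for a fixed number of rounds with standard Gaussian noise, and let $n_i$ count the pulls of action $i$. The laws of the trajectory under mean tensors $\mathcal T$ and $\mathcal T'$ satisfy*

$$\mathrm{KL}(\mathbb P_{\mathcal T},\mathbb P_{\mathcal T'})=\frac12\sum_i\mathbb E_{\mathcal T}[n_i]\,(\mathcal T_i-\mathcal T_i')^2.$$

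We combine this with Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
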